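# A Sharp Measurement Threshold for Trap-Free Diagnostics of Random-Phase Antenna Arrays by Mean Field Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract** - Castaldi, Pierro and Pinto located on/off faults in antenna arrays with a mean field neural net. They obtained a unique, globally optimal equilibrium under a hypothesis on the threshold function for which no example was given. We replace that hypothesis by an inequality on the lattice of array states, and use explicit threshold functions.

We then consider $N$ radiators with at most $k$ faults, and noiseless data from $M$ random-phase measurements and one co-phased measurement, as $k\to\infty$, $N/k\to\infty$ and $M\sim\mu k\log(N/k)$. With probability tending to one, there is a transition at an explicit value $\mu_c$. Above it, for every fault pattern and all high enough gains, the net has a single equilibrium, which attracts every trajectory and identifies the faults. Below it, some pattern traps the net at high gain, whatever the threshold function.

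For field data $\mu_c=4/(2\log2-1)$, and above this value one explicit threshold function gives uniqueness at every gain. For intensity data the positive half requires weights bounded by a stated multiple of the inverse intensity. There $\mu_c$ depends on the weights, and its infimum is $8/(2\log 2-1)$.

## 1. INTRODUCTION

Finding the dead elements of a large antenna array from field or intensity data is a least-squares problem on the lattice $\{0,1\}^N$. The misfit is quadratic for field data and quartic for intensity data. In both cases a descent method may stop at a false minimum.

Castaldi, Pierro and Pinto [1] attacked the problem with the mean field net of Vidyasagar [2]. Their main result (Lemma XI and Theorem II of [1]) says that the Lyapunov function of the net has a single stationary point, which tends to the global minimum of the misfit as the gain $\beta$ grows. It assumes that the threshold function produces no fixed point on the boundary of a certain complex domain, at any gain. The authors point out that they can neither construct such a function nor give necessary conditions. Their choice of measurement weights rests on experiments.

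Later work on array diagnostics exploited the sparsity of the faults through compressed sensing [3], also with random excitations [4] and phaseless data [5]. The closest results on false minima concern Gaussian linear data and a fixed $k$-sparse signal. Gamarnik and Zadik [6] showed that local search meets none if $M\ge Ck\log N$. Chen, Sheehan and Zadik [7] treat binary local search for $M\ge Ck\log(N/k)$. In both statements $C$ is unspecified. For intensity data, the landscape theorems of [8, 9] deal with unstructured signals and need at least order $N$ measurements. None of these results controls the equilibria of the net, which lie inside the cube.

In this paper we first show that one inequality on the lattice gives a unique equilibrium above an explicit gain, and identification in logarithmic time (Theorem I). This holds for any misfit and for an explicit family of threshold functions, which includes the one used in [1].

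Our main result (Theorem II) concerns noiseless measurements with independent random phases, supplemented by one co-phased measurement, when $1\ll k\ll N$. It determines, with the exact constant, how many measurements make the high-gain net trap-free for all patterns of at most $k$ faults.

- For field data the number is about $10.35\,k\log(N/k)$. Above it, an explicit threshold function yields the whole conclusion of [1], including uniqueness at every gain.
- For intensity data we obtain uniqueness above an explicit gain, for weights bounded by a stated multiple of the inverse intensity. Regularized inverse-intensity weights approach the best constant, about $20.71$, among bounded continuous functions of the measured intensity.
- Below these numbers the conclusion of [1] fails, for some pattern, for every threshold function.

The threshold concerns the net, and not identifiability by other means. To our knowledge it is new for both kinds of data.

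Section 2 describes the measurements. Section 3 contains the two theorems. The discrete net is treated in Section 4, and the choice of parameters in Section 5. Section 6 concludes. The probabilistic lemmas are proved in Appendices A to D.

## 2. ARRAY DIAGNOSTICS FROM RANDOM-PHASE MEASUREMENTS

Let $s^*\in\{0,1\}^N$ be the true state, with $0$ marking a fault. Call it *admissible* if it has at most $k$ zeros. In measurement $r$, a state $s$ produces the field $a_r\cdot s=\sum_ia_{ri}s_i$.

For $1\le r\le M$ we assume that the $a_{ri}$ are independent, that $|a_{ri}|=1$, and that $a_{ri}$ has the same law as $\sqrt{-1}\,a_{ri}$. This describes identical uncoupled radiators, in any geometry, seen by a far-field probe through phase shifters of two or more bits set uniformly at random. One further measurement is co-phased: $a_0=(1,\dots,1)$.

Write $\langle\cdot\rangle=M^{-1}\sum_{r=1}^M$, $\gamma=k^{-1/2}$ and $I_r=|a_r\cdot s^*|^2$. The misfits are those of [1], with the following weights:

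$$f(s)=\gamma\,[a_0\cdot(s-s^*)]^2+\big\langle|a_r\cdot(s-s^*)|^2\big\rangle,\tag{1}$$

$$f(s)=\frac{\gamma}{4N^2}\big[(a_0\cdot s)^2-I_0\big]^2+\frac1{2N}\Big\langle\varphi(I_r/N)\big(|a_r\cdot s|^2-I_r\big)^2\Big\rangle.\tag{2}$$

Here $\varphi\ge0$ is a fixed bounded continuous function on $[0,\infty)$. Let $W$ be exponentially distributed with mean one. For intensity data (2), put $d=1$ and $\psi(w)=w\varphi(w)$, and normalize $\varphi$ so that $\mathbb E\psi(W)=1$. For field data (1), put $d=2$ and $\psi\equiv1$. For $0<\nu<1$ define

$$\Phi(\theta)=\frac d2\,\mathbb E\log\Big(1+\frac{2\theta\psi(W)}d\Big),\qquad J(\nu)=\max_{\theta\ge0}[\Phi(\theta)-\theta\nu],\qquad \mu_c=\frac2{J(1/2)}.\tag{3}$$

The derivative $\Phi'$ decreases strictly from $1$ to $0$, so the maximizer is the root of $\Phi'(\theta)=\nu$. For field data, $\mu_c=4/(2\log2-1)$.

The abbreviation w.h.p. means with probability tending to one as

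$$k\to\infty,\qquad N/k\to\infty,\qquad \frac{M}{k\log(N/k)}\to\mu\in(0,\infty).\tag{4}$$

Positive constants $c,C$ may change from line to line, and never depend on $N,k,M$.

## 3. NEURAL NETWORK PROPERTIES

Let $H$ be the multilinear polynomial that equals $f$ on the lattice. For $s\in[0,1]^N$, $H(s)$ is the mean of $f$ at a random lattice point with independent entries of means $s_i$. The net is

$$\frac{du_i}{dt}+u_i=-\frac{\partial H}{\partial s_i},\qquad s_i=g(\beta u_i).\tag{5}$$

As in [1], a *threshold function* is a smooth $g$ with $g'>0$, $g(-\infty)=0$, $g(\infty)=1$ and $g(0)=g'(0)=1/2$. The equilibria are the stationary points in $(0,1)^N$ of

$$\Lambda(s)=H(s)+\beta^{-1}\sum_i\int_{1/2}^{s_i}g^{-1}(x)\,dx.\tag{6}$$

Trajectories are bounded because $\nabla H$ is, and $d\Lambda/dt=-\beta\sum_i g'(\beta u_i)\dot u_i^2$. By LaSalle's principle a stationary point exists, and if it is unique it attracts every trajectory.

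For $0<\varepsilon\le1$ we define a threshold function $g_\varepsilon$ by

$$g_\varepsilon^{-1}(x)=(1-\varepsilon)(2x-1)+\frac\varepsilon2\log\frac x{1-x}.\tag{7}$$

In particular $g_1(v)=(1+\tanh v)/2$.

**Definition I** - Let $s^{(i)}$ be the lattice point $s$ with entry $i$ flipped. A real function $f$ has *margin* $\kappa>0$ at $s^*$ if

$$D(s):=\sum_{i:\,s_i\ne s_i^*}\big[f(s)-f(s^{(i)})\big]\ge\kappa\|s-s^*\|_1\qquad\text{for all }s\in\{0,1\}^N.\tag{8}$$

Then $s^*$ is the only minimizer of $f$, and $F:=\max f-\min f\ge\kappa$. •

The next lemma is the passage from pure to mixed states used in Roughgarden's smoothness arguments [10]. Its conclusion is a form of variational stability [11].

**Lemma I** - Under (8), $R(s):=(s-s^*)\cdot\nabla H(s)\ge\kappa\|s-s^*\|_1$ on the whole cube.

*Proof* - Since $\partial H/\partial s_i$ does not involve $s_i$, the function $R$ is multilinear. It equals $D$ on the lattice, and $\|s-s^*\|_1$ is affine on the cube. A multilinear function that is non-negative at the vertices is non-negative on the cube. •

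Let $g=g_\varepsilon$. Replace $(s_i,u_i)$ by $(1-s_i,-u_i)$ wherever $s_i^*=1$. This preserves the form of (5) and (6), because $g(-v)=1-g(v)$. Call the new state $x$, and let $\rho=\sum x_i=\|s-s^*\|_1$. At a stationary point, Jensen's inequality gives

$$\beta R=-\sum_i x_ig^{-1}(x_i)\le(1-\varepsilon)\Big(\rho-2\sum_i x_i^2\Big)+\frac\varepsilon2\,\rho\log\frac N\rho.\tag{9}$$

We shall also use

$$(g^{-1})'(x_i)\ge2(1-\varepsilon)+\frac{\varepsilon}{2x_i}.\tag{10}$$

**Lemma II** - Assume (8), $g=g_\varepsilon$, and

$$\beta\kappa\ge2+2\varepsilon\log(4NF/\kappa).\tag{11}$$

Then $\Lambda$ has exactly one stationary point, at which $\rho\le Ne^{-\beta\kappa/\varepsilon}$.

*Proof* - Put $T=\beta\kappa/\varepsilon$. By Lemma I and (9), every stationary point satisfies $\log(N/\rho)\ge2(\beta\kappa-1)/\varepsilon\ge T$.

The second derivatives of $H$ are bounded by $2F$. Hence, for every $v\in\mathbb R^N$,

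$$v^\top(\nabla^2H)v\ge-2F\|v\|_1^2\ge-2F\rho\sum_iv_i^2/x_i.$$

By (10), $\Lambda$ is strictly convex on the convex set $\rho<\kappa/(4TF)$. This set contains all stationary points, since $Te^{-T}\le e^{-T/2}<\kappa/(4NF)$ by (11). •

**Lemma III** - Under the same assumptions, $x_i(t)<1/2$ for all $i$ whenever

$$t>t_0:=\log\big[8N(1+\beta\|u(0)\|_\infty)\big].$$

*Proof* - Let $\Psi(v)=\int_{-\infty}^vg$ and $V=\sum_i\Psi(\beta u_i)$. This is a Fenchel coupling in the sense of [11]. For $x=g(v)$,

$$\Psi(v)-vx=-\int_0^xg^{-1}\le x+\frac\varepsilon2\,x\log\frac ex.$$

Equation (5), Lemma I and the identity $\max_{x>0}x[\log(e/x)-A]=e^{-A}$ give

$$\dot V+V\le\sum_ix_i\Big[\frac\varepsilon2\log\frac e{x_i}-(\beta\kappa-1)\Big]\le\frac N2e^{-\beta\kappa/\varepsilon}\le\frac18.$$

Now $\Psi(0)=(1-\varepsilon)/4+(\varepsilon/2)\log2$ lies in $[1/4,1]$. Thus $V(0)\le N(1+\beta\|u(0)\|_\infty)$, and $V<1/4\le\Psi(0)$ for $t>t_0$. Since $\Psi$ is positive and increasing, every $u_i$ is then negative. •

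These lemmas yield our first result.

**Theorem I** - Let $f$ be any function on $\{0,1\}^N$ with margin $\kappa$ at $s^*$. Let $g=g_\varepsilon$, and let $\beta$ satisfy (11). Then (5) has exactly one equilibrium. It attracts every trajectory and lies within $\ell_1$ distance $Ne^{-\beta\kappa/\varepsilon}$ of the global minimizer $s^*$. Rounding $s(t)$ gives $s^*$ for all $t>t_0$.

*Proof* - Combine Lemmas II and III with LaSalle's principle. •

For quadratic misfits the restriction on $\beta$ can be removed. When $\varepsilon$ is small, $\Lambda$ stays convex until its minimizer is already close to $s^*$, and from then on the margin takes over.

**Lemma IV** - Let $f(s)=\|A(s-s^*)\|_2^2$ have margin $\kappa$ at $s^*$, where all columns of the complex matrix $A$ have squared norm $\omega\le2$. Suppose that $N>(8/\kappa)^4$ and

$$\|A(s-s^*)\|_2^2\ge\|s-s^*\|_1^2/N\qquad\text{for all }s\in[0,1]^N.\tag{12}$$

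If $g=g_\varepsilon$ with $\varepsilon=N^{-5}$, then $\Lambda$ has exactly one stationary point for every $\beta>0$.

*Proof* - With $h=s-s^*$,

$$H=\|Ah\|_2^2+\omega\sum_ix_i(1-x_i),\qquad R=2\|Ah\|_2^2+\omega\Big(\rho-2\sum_ix_i^2\Big).$$

Put $\beta_1=(1-\varepsilon)/\omega\ge1/4$ and $T=(\beta-\beta_1)/\varepsilon$. By (10),

$$\beta\nabla^2\Lambda\succeq\varepsilon\,\mathrm{diag}\big(1/(2x_i)-2\omega T\big).$$

So $\Lambda$ is strictly convex on the convex set $T\rho<1/8$, which is the whole open cube if $T\le0$.

If $T>0$, inequality (9) becomes

$$\varepsilon TR+2\beta_1\|Ah\|_2^2\le\frac\varepsilon2\,\rho\log\frac N\rho.$$

Both terms on the left are non-negative. The second, with (12), gives $\rho^2\le\varepsilon N^2=N^{-3}$. The first, with Lemma I, then gives $\kappa T\rho\le\sqrt{N\rho}\le N^{-1/4}<\kappa/8$. Every stationary point therefore lies in the region of strict convexity. •

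We now return to the misfits (1) and (2). The next three lemmas are proved in Appendices B, C and D.

**Lemma V** - Let $\mu>\mu_c$ and $\psi\le4$. There is a constant $\kappa>0$ such that w.h.p., for every admissible $s^*$, the misfit has margin $\kappa$ at $s^*$.

**Lemma VI** - For field data with $\mu>\mu_c$, w.h.p. the quadratic form (1) satisfies (12) for every admissible $s^*$.

**Lemma VII** - Let $\mu<\mu_c$. There is $c>0$ such that w.h.p. there exist an admissible $s^*$, a lattice point $s^\circ$ and a radius $\ell>0$ with $\|s^\circ-s^*\|_1\ge2\ell+ck$ and

$$H(s)\ge H(s^\circ)+ck\qquad\text{for all }s\in[0,1]^N\text{ with }\|s-s^\circ\|_1=\ell.\tag{13}$$

**Theorem II** - Consider the misfit (1) or (2) in the limit (4).

**(a)** Let $\mu>\mu_c$, and for intensity data let $\psi\le4$. There is a constant $\kappa>0$ such that w.h.p. the following holds for all admissible $s^*$, all $\varepsilon\in(0,1]$ and all $\beta\ge(2+10\varepsilon\log N)/\kappa$. The net with $g=g_\varepsilon$ has exactly one equilibrium. It attracts every trajectory and is within $\ell_1$ distance $Ne^{-\beta\kappa/\varepsilon}$ of $s^*$. Rounding $s(t)$ gives $s^*$ for $t>t_0$.

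**(b)** For field data, with $\mu>\mu_c$ and $g=g_{N^{-5}}$, w.h.p. the equilibrium is unique and globally attracting for all admissible $s^*$ and **all** $\beta>0$. It tends to $s^*$ as $\beta\to\infty$.

**(c)** Let $\mu<\mu_c$. There is $c>0$ such that w.h.p. some admissible $s^*$ has the following property. For **every** threshold function and all sufficiently large $\beta$, the function $\Lambda$ has at least two local minima. Moreover, from a non-empty open set of initial conditions, the rounded state misclassifies at least $ck$ elements at all times.

*Proof* - Since $F\le CN^3$, we have $\log(4NF/\kappa)\le5\log N$ for large $N$. Part (a) thus follows from Lemma V and Theorem I. Part (b) follows from (a) and Lemmas IV to VI, with $\omega=1+\gamma$.

For (c), note that $\Lambda\ge H$, and that $\Lambda\to H$ pointwise in the open cube as $\beta\to\infty$. Also $H(s^*)=0\le H(s^\circ)$. Choose interior points close to $s^\circ$ and to $s^*$. For large $\beta$, the value of $\Lambda$ at both is below its minimum on the sphere in (13).

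Minimize the lower semicontinuous function $\Lambda$ over each of the two closed regions into which this sphere cuts the cube. Neither minimizer is on the sphere. Neither is on the boundary of the cube, since $g^{-1}$ diverges at $0$ and $1$. This gives two local minima.

A trajectory starting near the first chosen point cannot cross the sphere. Its rounded state therefore differs from $s^\circ$ in at most $2\ell$ entries, and from $s^*$ in at least $ck$. •

## 4. DISCRETE IMPLEMENTATION

The asynchronous net of [1] updates one neuron at a time:

$$u_i\leftarrow(1-\Delta)u_i-\Delta\frac{\partial H}{\partial s_i},\qquad s_i\leftarrow g(\beta u_i).\tag{14}$$

**Lemma VIII** - Let $0<\Delta\le1$, and update the neurons cyclically. If $\Lambda$ has exactly one stationary point, then (14) converges to it from every initial condition.

*Proof* - As a function of $s_i$ alone, $\Lambda$ is strictly convex, with minimizer $g(-\beta\,\partial H/\partial s_i)$. An update moves $s_i$ towards this minimizer without passing it. A sweep therefore lowers $\Lambda$ strictly, unless it starts at a stationary point. The sweep map is continuous and its orbits are bounded in $u$, so every limit point is stationary. •

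The convergence statements of Theorem I and Theorem II(a,b) thus hold for (14) as well. The time bound $t_0$ is proved only for (5).

## 5. IMPLEMENTATION HINTS

*Gain.* Under the assumptions of Theorem II(a), no annealing schedule is needed. A fixed gain of order $\log N$ suffices for the hyperbolic tangent, and a bounded gain suffices for $\varepsilon\le1/\log N$. From the neutral state $s_i=1/2$, the faults can be read off after time $\log(8N)$.

*Weights.* For intensity data, Jensen's inequality gives $\Phi(\theta)\le\frac12\log(1+2\theta)$ and $\Phi'(\theta)\le1/(1+2\theta)$. Hence, if $\theta_*$ is the maximizer in $J(1/2)$,

$$\mu_c\ge\frac8{2\log2-1},\qquad\theta_*\le\frac12.\tag{15}$$

Three choices can now be compared.

- Let $\varphi(w)\propto(w+w_0)^{-1}$. As $w_0\to0$, $\psi(W)\to1$ and eventually $\psi\le4$. Since $J(1/2)\ge\Phi(1/2)-1/4$, the threshold tends to the lower bound in (15).
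- The operator normalization of [1] corresponds to $\varphi\equiv1$. Evaluating (3) numerically gives $\mu_c\approx34.8$. Only part (c) of Theorem II applies, so this many measurements are necessary.
- A regularized form of the measurement normalization of [1] is $\varphi(w)=c_0(w+w_0)^{-2}$. As $w_0\to0$ the normalizing constant $c_0$ tends to zero, and $J(1/2)\le\frac12\mathbb E\log(1+c_0/W)\to0$. Thus $\mu_c\to\infty$, in keeping with the poor performance reported in [1] for a different geometry.

*Other data and geometries.* If errors in the data change each difference $f(s)-f(s^{(i)})$ by at most $\kappa/2$, a margin $\kappa/2$ survives. For exact field data in any geometry, $f=h^\top\mathcal Gh$ with $h=s-s^*$ and $\mathcal G$ real symmetric, and $D=h^\top(2\mathcal G-\mathrm{diag}\,\mathcal G)h$. Theorem I therefore applies to all fault patterns whenever $2\mathcal G-\mathrm{diag}\,\mathcal G$ is positive definite.

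## 6. CONCLUSIONS - HINTS FOR FUTURE RESEARCH

For sparse faults and random-phase measurements, we have replaced the conditional optimality theorem of [1] by a sharp threshold, with explicit threshold functions, gains and weights. Three questions remain open here. The trapping pattern in Theorem II(c) depends on the phases, and a pattern fixed in advance may need fewer measurements. Uniqueness at intermediate gains is not proved for intensity data. Finally, Theorem II does not cover the fixed-feed near-field geometry simulated in [1].

## APPENDIX A - UNIFORM ESTIMATES

The symmetry of $a=a_{ri}$ gives $\mathbb Ea=\mathbb Ea^2=0$. Averaging over its four rotations, and using

$$\tfrac12(\cosh p+\cosh q)=\cosh\tfrac{p+q}2\cosh\tfrac{p-q}2\le e^{(p^2+q^2)/4},$$

we get $\mathbb Ee^{\mathrm{Re}(\bar za)}\le e^{|z|^2/4}$. The same bound holds for $a_r\cdot v$ when $v$ is a real unit vector. Integrating it over a complex Gaussian $z$ gives

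$$\mathbb Ee^{c|a_r\cdot v|^2}\le(1-c)^{-1},\qquad0\le c<1.\tag{A1}$$

A *sign vector* is a non-zero $v\in\{-1,0,1\}^N$, and its size is $|v|=\|v\|_1$. Put

$$Y_r(v)=\frac{a_r\cdot v}{\sqrt{|v|}},\qquad X_r(v)=\frac1{|v|}\sum_iv_i^2a_{ri}^2,\qquad B_r=\frac1{\sqrt N}\sum_ia_{ri}.$$

As $|v|\to\infty$, $X_r(v)\to0$ in probability and $Y_r(v)$ becomes standard complex Gaussian, uniformly in $r$ and $v$. Several $Y_r$'s become jointly Gaussian in the same way. The empirical law of the $B_r$ tends in probability, with all moments, to the standard complex Gaussian law.

We often use the following *replacement rule*. Suppose two lists of arguments have bounded mean squares and mean-square distance $o(1)$. Then the averages of a bounded continuous function over them differ by $o(1)$. This follows from Markov's inequality and uniform continuity on balls. It also holds for functions depending on $r$ that are uniformly bounded and equicontinuous on balls.

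A *tuple* consists of $p\le3$ sign vectors $v^1,\dots,v^p$ with disjoint supports and total size $n\le3k$. For a tuple, put $\xi_r=(X_r(v^1),Y_r(v^1),\dots,Y_r(v^p))$.

**Lemma IX** - W.h.p. all sign vectors satisfy

$$\langle|Y_r(v)|^2\rangle\le C(1+|v|/k).\tag{A2}$$

Further, fix $\delta>0$ and $G(B,\xi)=G_1(B,\xi)+c(|Y(v^1)|^2-K)_+$, with $G_1$ bounded and continuous, $K\ge0$ and $0\le c<1$. For deterministic $B$ put $L_r(B)=\log\mathbb Ee^{G(B,\xi_r)}$. Then w.h.p. all tuples satisfy

$$\langle G(B_r,\xi_r)\rangle\le\langle L_r(B_r)\rangle+\frac n{\mu k}+\delta.\tag{A3}$$

*Proof* - By (A1), $\mathbb P(\langle|Y_r(v)|^2\rangle\ge x)\le2^Me^{-Mx/2}$. There are at most $(2eN/n)^n\le(N/k)^{2\max(n,k)}$ sign vectors of size $n$. A union bound gives (A2).

For a fixed tuple, let $B_r'$ be $B_r$ with the terms in the support of the tuple deleted. It is independent of $\xi_r$. By Markov's inequality,

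$$\mathbb P\Big(\langle G(B_r',\xi_r)-L_r(B_r')\rangle\ge\frac n{\mu k}+\frac\delta2\Big)\le e^{-M[n/(\mu k)+\delta/2]}.$$

The number of tuples of size $n$ is at most $(6eN/n)^n\le e^{M[n/(\mu k)+o(1)]}$, so a union bound applies.

By (A2), $\langle|B_r-B_r'|^2\rangle\le Ck/N$ for all tuples. By (A1), the $L_r$ are uniformly bounded and equicontinuous on balls. The replacement rule, applied to $G_1$ and $L_r$, gives (A3). •

Both misfits will be compared with a non-negative quadratic form in $Y$:

$$U(B,Y)=|Y|^2\ \ \text{(field)},\qquad U(B,Y)=2\varphi(|B|^2)(\mathrm{Re}\,\bar BY)^2\ \ \text{(intensity)}.$$

For standard complex Gaussian $Y$, $U(B,Y)$ is $\psi(|B|^2)/d$ times a chi-square variable with $d$ degrees of freedom. Hence

$$\mathbb E_Ye^{-\theta U(B,Y)}=\big(1+2\theta\psi(|B|^2)/d\big)^{-d/2}.\tag{A4}$$

## APPENDIX B - RELEVANT TO LEMMA V

For a lattice point $s\ne s^*$, put $h=s-s^*$, $n=|h|$, $\sigma=\sum s_i$, $\sigma^*=\sum s_i^*$ and $j=\sigma-\sigma^*$. Since $h$ has at most $k$ positive entries, $n\le2k-j$. Write $Y=Y_r(h)$, $X=X_r(h)$, and

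$$D(s)=D_0+n\langle\Xi_r\rangle,$$

where $D_0$ comes from the co-phased measurement. For field data, $D_0=\gamma(2j^2-n)$ and $\Xi_r=2|Y|^2-1$.

For intensity data, the second derivative of $(\sigma^2-\sigma^{*2})^2/(4N^2)$ in $\sigma$ is at most $3$ on $[0,N]$. Therefore

$$D_0\ge\gamma\big[j^2\sigma(\sigma+\sigma^*)/N^2-3n/2\big].\tag{B1}$$

Put $b=a_r\cdot s^*$, $y=a_r\cdot h$, $z=b+y$ and $\chi=|z|^2-|b|^2$. Correcting entry $i$ subtracts $2h_i\mathrm{Re}(\bar za_{ri})-1$ from $\chi$. Summing over $i$ gives $\Xi_r=\varphi(|b|^2/N)P/(2Nn)$, where

$$P=4(\chi+1)\mathrm{Re}(\bar zy)-2n\chi-2n|z|^2-2n\,\mathrm{Re}(\bar z^2X)-n.\tag{B2}$$

Let $p=\mathrm{Re}(\bar by)$ and $q=3p+2|y|^2$. Then $\chi=(q+p)/2$ and $\mathrm{Re}(\bar zy)=(q-p)/2$. Since $|X|\le1$,

$$P\ge q^2-p^2-(3n-2)q-(3n+2)p-4n|b|^2-n\ge-\tfrac32p^2-4n|b|^2-Cn^2.$$

As $\psi\le4$ and $n\le N$, for both kinds of data

$$\Xi_r\ge-3|Y|^2-C.\tag{B3}$$

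Fix $\eta\in(0,1)$ with $(2+\eta)/\mu<J(1/2)$. We distinguish three cases.

**Case 1: $j\ge-\eta k$.** Here $n\le(2+\eta)k=o(N)$ and $D_0/n\ge-o(1)$. Define

$$\Xi^0(B,X,Y)=2U(B,Y)-\psi(|B|^2)-\varphi(|B|^2)\mathrm{Re}(\bar B^2X),$$

$$\Xi^K=\min(\Xi^0,K)-\tfrac72(|Y|^2-K)_+,$$

omitting the last term of each line for field data. We claim that, uniformly in $s$ and $s^*$,

$$\langle\Xi_r\rangle\ge\langle\Xi^K(B_r,X,Y)\rangle-o(1).$$

For field data this is immediate. For intensity data, (B3) gives $\Xi_r\ge\Xi^K$ whenever $|Y|$ exceeds a constant depending on $K$. On the other rows, $\Xi_r-\Xi^K$ is bounded below. By (B2), $\Xi_r-\Xi^0(b/\sqrt N,X,Y)\to0$ uniformly for bounded arguments. By (A2), $\langle|b/\sqrt N-B_r|^2\rangle\le Ck/N$. The claim follows as in the replacement rule.

Apply (A3) to $G=-\lambda\Xi^K$, with $0<\lambda\le\theta_*/2$. This is allowed, since for intensity data $7\lambda/2\le7/8$ by (15). By (A1), $\log\mathbb Ee^{-\lambda\Xi^K}\to\log\mathbb Ee^{-\lambda\Xi^0}$ as $K\to\infty$, uniformly in $B,r,h$. So for each fixed $\lambda$ and $\delta>0$, w.h.p.

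$$\lambda\langle\Xi_r\rangle\ge-\Big\langle\log\mathbb Ee^{-\lambda\Xi^0(B,X,Y)}\big|_{B=B_r}\Big\rangle-\frac n{\mu k}-\delta\tag{B4}$$

for all pairs $s,s^*$ in this case.

For every $n$ we have $\Xi^0\ge-8$, $\mathbb E\Xi^0=\psi(|B|^2)$ and $\mathbb E(\Xi^0)^2\le C$. The first term on the right of (B4) is therefore at least $\lambda-C\lambda^2-o(1)$. Choosing $\lambda$ small, and then $\delta$ and $\eta_0$ smaller, gives $\langle\Xi_r\rangle\ge1/2$ for $n\le\eta_0k$.

For $n>\eta_0k$, take $\lambda=\theta_*/2$. By the central limit theorem and (A4), the same term tends to $\Phi(\theta_*)-\theta_*/2=J(1/2)$. Our choice of $\eta$, with $\delta$ small, gives $\langle\Xi_r\rangle\ge c$.

**Case 2: $j<-\eta k$, with $\sigma\ge N/2$ for intensity data.** Now $\eta k<n\le(1+2/\eta)|j|$. The bounds on $D_0$, together with (B3) and (A2), give

$$D/n\ge(n/k)(c\sqrt k-C)-2\longrightarrow\infty.$$

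**Case 3: intensity data with $\sigma<N/2$.** Eventually $n\ge|j|\ge N/3$, so (B1) gives $D_0\ge\gamma(N\sigma/18-3n/2)$. Put $\Theta=(|b|^2+N)^{1/2}$, and substitute $\mathrm{Re}(\bar zy)=|z|^2-\mathrm{Re}(\bar zb)$ in (B2). Then

$$P-2n|b|^2+n\ge4|z|^4-4|z|^3\Theta-10|z|^2\Theta^2-4|z|\Theta^3\ge-C|z|\Theta^3.$$

We have $|z|\le\sigma$, $(1+w)\varphi(w)\le C$ and $\langle\Theta\rangle\le C\sqrt N$. By the replacement rule, $\langle\psi(|b|^2/N)\rangle\to1$ uniformly in $s^*$. Consequently

$$D\ge(1-o(1))n+\sigma\big(\gamma N/18-C\sqrt N\big)\ge n/2,$$

because $\gamma\sqrt N\to\infty$. The three cases prove the lemma. •

## APPENDIX C - RELEVANT TO LEMMA VI

Let $\mathcal Q(v)=\langle|a_r\cdot v|^2\rangle$. For a real unit vector $v$, the variable $Z=|a_r\cdot v|^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le2$. The quadratic that meets $e^{-\lambda x}$ at $0$ and is tangent to it at $2$ is convex and majorizes it on $x\ge0$. Hence $\mathbb Ee^{-\lambda Z}\le(1+e^{-2\lambda})/2$. Chernoff bounds, using $\lambda=3/4$ for the lower tail and (A1) for the upper tail, give

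$$\mathbb P\big(\mathcal Q(v)\notin[0.35,1.78]\big)\le2e^{-0.2M}.$$

There are $e^{M(2/\mu+o(1))}$ supports of size $2k$, and $2/\mu<\log2-1/2<0.194$. The unit sphere on each support has a net of any fixed mesh with $e^{O(k)}=e^{o(M)}$ points. So w.h.p.

$$\tfrac13\|v\|_2^2\le\mathcal Q(v)\le\tfrac95\|v\|_2^2$$

for all real $v$ with at most $2k$ non-zero entries.

We finish by the polytope method of Cai and Zhang [12]. Let $h=s-s^*$ and $j=\sum h_i$, and let $\hat h$ keep the $k$ entries of $h$ of largest modulus. Since $h$ has at most $k$ positive entries, $\|h\|_1\le2\|\hat h\|_1+|j|$.

If $|j|\ge\|\hat h\|_1/100$, then $\gamma j^2\ge c\|h\|_1^2/k$.

Otherwise put $\alpha=1.01\|\hat h\|_1/k$. The vector $h-\hat h$ has entries bounded by $\alpha$ and $\ell_1$ norm at most $k\alpha$. It is therefore the mean of a random vector $v$, supported away from $\hat h$, with at most $k$ non-zero entries, each of modulus $\alpha$. In particular $\|v\|_2^2\le1.0201\|\hat h\|_2^2$. For the bilinear form of $\mathcal Q$,

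$$24\,\mathcal Q(\hat h,h)=\mathbb E\big[\mathcal Q(5\hat h+2v)-\mathcal Q(\hat h-2v)\big]\ge\tfrac{98}{15}\|\hat h\|_2^2-\tfrac{88}{15}\mathbb E\|v\|_2^2\ge\tfrac12\|\hat h\|_2^2.$$

By Cauchy-Schwarz, $\mathcal Q(h)\ge c\|\hat h\|_2^2\ge c'\|h\|_1^2/k$. In either case (12) follows, since $N/k\to\infty$. •

## APPENDIX D - RELEVANT TO LEMMA VII

Since $\Phi(\theta_*)<\theta_*$, we have $J(1/2)<\theta_*/2$. By continuity we can fix $\nu<1/2$, with $J=J(\nu)$ and maximizer $\theta$, such that

$$\zeta:=\mu J/2<1,\qquad\tau:=\sqrt{J(1-\nu)/\theta}<1/2.$$

Let $m=\lfloor\zeta k\rfloor$ and $n=2m$, so that $n/(\mu k)\to J$.

Take $n$ disjoint blocks of $Q=\lfloor(N/k)/\log(N/k)\rfloor$ indices, as in sparse regression codes [13]. They cover $o(N)$ indices. Let $\mathcal H$ consist of the sign vectors with one non-zero entry in each block and none elsewhere, equal to $+1$ in the first $m$ blocks and to $-1$ in the others. Then $|\mathcal H|=Q^n=e^{M(J+o(1))}$.

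Split $h\in\mathcal H$ into its positive and negative parts, $h=h^+-h^-$. Associate with it the admissible state $s^*=\mathbf 1-h^+$ and the point $s^\circ=\mathbf 1-h^-$.

For any lattice point $s$, put $\tilde Y_r=a_r\cdot(s-s^*)/\sqrt n$ and $\tilde B_r=a_r\cdot s^*/\sqrt N$. For intensity data,

$$\frac{f(s)}n\ge\Big\langle\tfrac12\varphi(|\tilde B_r|^2)\Big(2\,\mathrm{Re}\big(\overline{\tilde B_r}\tilde Y_r\big)+\sqrt{n/N}\,|\tilde Y_r|^2\Big)^2\Big\rangle.\tag{D1}$$

For field data the summand is $|\tilde Y_r|^2$. Equality holds at $s=s^\circ$. In both cases the summand differs from $U(\tilde B_r,\tilde Y_r)$ by $o(1)$, uniformly for bounded arguments.

Steps 1 and 2 find $h$ with $f(s^\circ)\le(\nu+o(1))n$. They combine a second moment bound with concentration, following an idea of Frieze [14]. Steps 3 and 4 show that such an $s^\circ$ is surrounded by a barrier.

**Step 1: second moment.** Let $B_r^0$ be $B_r$ with the terms in the blocks deleted. Then $\langle|B_r-B_r^0|^2\rangle\to0$ in probability, and the empirical law of the $B_r^0$ has the same limit as that of the $B_r$, with all moments. Condition on the entries outside the blocks, restricting to outcomes along which this last convergence holds. Put

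$$\psi_r=\psi(|B_r^0|^2),\qquad U_r(h)=U(B_r^0,Y_r(h)),\qquad Z_r(h)=|Y_r(h^+)|^8+|Y_r(h^-)|^8.$$

For fixed $h$, tilt the law of row $r$ by the density $e^{-\theta U_r}/\mathbb Ee^{-\theta U_r}$. By Jensen's inequality this density is at most $e^{\theta\psi_r}$. By (A1), the tilted probability of $|Y_r(h^\pm)|^2>x$ is thus at most $2e^{\theta\psi_r-x/2}$. Every tilted moment of $U_r$ and $Z_r$ is therefore bounded by a polynomial in $\psi_r$.

The central limit theorem and (A4) now give $\langle\log\mathbb Ee^{-\theta U_r}\rangle\to-\Phi(\theta)$. With Chebyshev's inequality they also give $\langle U_r\rangle\to\Phi'(\theta)=\nu$ in tilted probability. So for some constant $C_0$ and some $\delta_N\to0$, the events

$$E_h=\big\{|\langle U_r(h)\rangle-\nu|\le\delta_N,\ \langle Z_r(h)\rangle\le C_0\big\}$$

have tilted probability at least $1/2$. Undoing the tilt gives $\mathbb P(E_h)\ge e^{-M(J+o(1))}$, uniformly in $h$.

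Suppose $h,h'\in\mathcal H$ agree in $qn$ blocks. Put $\theta'=(1-q/2)\theta$ and $\alpha=2\theta\psi_r/d$. For bounded $B_r^0$, the Gaussian approximation gives, uniformly in $q$,

$$\mathbb Ee^{-\theta'[U_r(h)+U_r(h')]}=\Big[1+(2-q)\alpha+\tfrac14(2-q)^2(1-q^2)\alpha^2\Big]^{-d/2}+o(1).$$

Since $(2-q)(1+q)\ge2$, the bracket is at least

$$1+(2-q)\alpha+\tfrac12(2-q)(1-q)\alpha^2\ge(1+\alpha)^{2-q},$$

the last step being Taylor's formula. On rows with large $B_r^0$ we bound the expectation by $1$. Markov's inequality yields $\mathbb P(E_h\cap E_{h'})\le e^{-M[(2-q)J-o(1)]}$.

There are at most $2^nQ^{(2-q)n}=e^{M[(2-q)J+o(1)]}$ such pairs. The number of events $E_h$ that occur thus has mean at least $e^{-o(M)}$ and second moment at most $e^{o(M)}$. Hence

$$\mathbb P\Big(\bigcup_hE_h\Big)\ge e^{-o(M)}.\tag{D2}$$

**Step 2: concentration.** Fix $\delta\in(0,1)$ and let $S=\min_h\sum_r[U_r(h)+\delta Z_r(h)]$. Let $S_r$ be the same minimum with row $r$ omitted. Its minimizer $h_r$ is independent of row $r$, and

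$$0\le S-S_r\le U_r(h_r)+\delta Z_r(h_r).$$

Let $\mathcal F_r$ be generated by the first $r$ rows, and put $A_r=\mathbb E[S-S_r\mid\mathcal F_r]$. The martingale increments of $S$ are $A_r-\mathbb E[A_r\mid\mathcal F_{r-1}]$. Here $A_r\ge0$ and $\mathbb E[A_r^2\mid\mathcal F_{r-1}]\le C(1+\psi_r^2)$. Thus $\mathrm{Var}\,S\le CM$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ also gives $\mathbb Ee^{-\lambda(S-\mathbb ES)}\le e^{C\lambda^2M}$ for $\lambda\ge0$, whence

$$\mathbb P(S\le\mathbb ES-xM)\le e^{-cx^2M}.$$

Comparing with (D2), we get $\mathbb ES\le M(\nu+C_0\delta+o(1))$. By Chebyshev's inequality, w.h.p. $S\le M(\nu+2C_0\delta)$.

For the minimizing $h$, the variables $Y_r(h)$ and $\tilde B_r=B_r-\sqrt{m/N}\,Y_r(h^+)$ have bounded empirical eighth moments. So both $U_r(h)$ and the summands of (D1) at $s^\circ$ have bounded mean squares. Moreover $\langle|\tilde B_r-B_r^0|^2\rangle\to0$. Truncation and the replacement rule give $f(s^\circ)/n=\langle U_r(h)\rangle+o(1)$. Since $\delta$ is arbitrary, w.h.p. some $h\in\mathcal H$ satisfies

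$$f(s^\circ)\le(\nu+o(1))n.\tag{D3}$$

**Step 3: limit laws near $s^\circ$.** By a diagonal argument, choose events of probability tending to one on which the following hold: (A2), (D3), the convergence of the empirical law of the $B_r$, and (A3) with $\delta=o(1)$ for each $G$ in a countable dense set of compactly supported continuous functions of $B$ and the $Y$'s. We argue along an arbitrary sequence of outcomes in these events.

Fix a small $\eta\in(0,1/4]$, and take lattice points $s$ with $\|s-s^\circ\|_1/n\to\eta$. Write $s-s^*=h'+v$, where $h'$ is $h$ with some entries set to zero and $v$ is supported away from $h$. Pass to a subsequence along which

$$|h-h'|/n\to\eta_1,\qquad|v|/n\to\eta_2,\qquad\eta_1+\eta_2=\eta.$$

By (A2) we may also assume that the empirical law of $(B_r,Y_r(h'),Y_r(h-h'),Y_r(v))$ converges to the law of some $(B,Y_1,Y_2,Y_3)$. If $\eta_1$ or $\eta_2$ vanishes, the corresponding piece contributes $o(1)$ to the normalized fields in mean square, by (A2). We then omit it from the tuple, and let $Y_2$ or $Y_3$ be an independent standard complex Gaussian.

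Let $\mathcal K$ denote relative entropy with respect to the standard Gaussian law. We use the chain rule for $\mathcal K$, and the Donsker-Varadhan formula [15]: $\mathcal K$ is the supremum over $G$ of $\mathbb EG-\log\mathbb E_{\rm Gauss}e^G$. With (A3), the central limit theorem and Jensen's inequality, this formula gives

$$\mathcal K(B,Y_1,Y_2)\le J,\qquad\mathcal K(B,Y_1,Y_2,Y_3)\le(1+\eta_2)J.\tag{D4}$$

The variable $B$ is itself standard Gaussian. Put $Y'=\sqrt{1-\eta_1}\,Y_1$ and $Y=Y'+\sqrt{\eta_1}\,Y_2$. Fatou's lemma, (D1) and (D3) give

$$\mathbb EU(B,Y)\le\nu,\qquad\liminf f(s)/n\ge\mathbb EU(B,Y'+\sqrt{\eta_2}\,Y_3).\tag{D5}$$

Write $\psi=\psi(|B|^2)$. Consider the law of $(B,Y_1,Y_2)$ with density $(1+2\theta\psi/d)^{d/2}e^{-\theta U(B,Y)}$ with respect to the Gaussian one. The relative entropy of our limit law with respect to this tilted law is

$$\mathcal K(B,Y_1,Y_2)+\theta\,\mathbb EU(B,Y)-\Phi(\theta)\le J+\theta\nu-\Phi(\theta)=0.$$

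The two laws therefore coincide, and $\mathcal K(B,Y_1,Y_2)=J$. By (D4) and the chain rule, the conditional relative entropy of $Y_3$ given $(B,Y_1,Y_2)$ has mean at most $\eta_2J$.

**Step 4: the barrier.** Under the tilted law, $Y'=(1-\eta_1)Y+\sqrt{\eta_1(1-\eta_1)}\,Y_0$, with $Y_0$ standard Gaussian and independent of $(B,Y)$. Hence

$$\mathbb E[U(B,Y')\mid B]=(1-\eta_1)^2\frac{\psi}{1+2\theta\psi/d}+\eta_1(1-\eta_1)\psi.\tag{D6}$$

In particular $\mathbb EU(B,Y')=\nu+(1-2\nu)\eta_1+O(\eta^2)$. Expand

$$U(B,Y'+\sqrt{\eta_2}\,Y_3)=U(B,Y')+2\sqrt{\eta_2}\,\mathrm{Re}(\bar\Gamma Y_3)+\eta_2U(B,Y_3).$$

Here $\Gamma=Y'$ for field data, and $\Gamma=2\varphi(|B|^2)\mathrm{Re}(\bar BY')B$ for intensity data. In both cases $|\Gamma|^2=(2\psi/d)U(B,Y')$. By (D6), $\mathbb E|\Gamma|^2=(1-\nu)/\theta+O(\eta)$.

The Donsker-Varadhan inequality, applied conditionally to $Y_3$, gives for every $\lambda>0$

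$$-\lambda\,\mathbb E\,\mathrm{Re}(\bar\Gamma Y_3)\le\tfrac14\lambda^2\mathbb E|\Gamma|^2+\eta_2J,\qquad\lambda\,\mathbb EU(B,Y_3)\ge\Phi(\lambda)-\eta_2J.$$

Optimizing the first inequality gives $\mathbb E\,\mathrm{Re}(\bar\Gamma Y_3)\ge-\sqrt{\eta_2}\,(\tau+O(\eta))$. In the second, take $\lambda=\sqrt\eta$ and use $\Phi(\lambda)\ge\lambda-C\lambda^2$, to get $\mathbb EU(B,Y_3)\ge1-O(\sqrt\eta)$. Substituting in (D5),

$$\liminf\frac{f(s)}n\ge\nu+(1-2\nu)\eta_1+(1-2\tau)\eta_2-O(\eta^{3/2}).$$

Both coefficients are positive, and the implied constant does not depend on the subsequence. For $\eta$ small enough, the right side is therefore at least $\nu+3c_1$ for a constant $c_1>0$. Since the sequence of points $s$ was arbitrary, $f(s)\ge(\nu+3c_1-o(1))n$ uniformly over lattice points with $\big|\|s-s^\circ\|_1-\eta n\big|\le n^{3/4}$.

Finally, let $s$ be any point of the cube at $\ell_1$ distance $\ell=\eta n$ from $s^\circ$. The distance from $s^\circ$ of the random lattice point defining $H(s)$ has mean $\ell$ and variance at most $n$. It lies in the above range with probability at least $1-n^{-1/2}$. Since $f\ge0$, eventually

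$$H(s)\ge(\nu+2c_1)n\ge H(s^\circ)+c_1n.$$

Also $\|s^\circ-s^*\|_1=n\ge2\ell+n/2$, and $n/k\to2\zeta>0$. This proves the lemma. •
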